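# Two Levels of Lookahead Suffice for Optional Pólya Tree on Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-Lookahead Optional Pólya Tree (LL-OPT) replaces the exact recursion of Optional Pólya Tree (OPT) by a search that is $h$ levels deep. We ask how small $h$ can be. For log-concave densities the answer is two, in every dimension. With $h=1$ the algorithm can be inconsistent. With $h=2$ its $L^1$ error is within a factor $\mathrm{poly}(p)\log^3n$ of the best bias–variance trade-off among dyadic grids, where $p$ is the dimension and $n$ the sample size. For a fixed positive analytic log-concave density that is not uniform, it is within a logarithmic factor of every partition tree, including that of exact OPT. The proof rests on a geometric inequality: the masses of the level-2 regions control the distance from a log-concave density to the uniform one, linearly and with a constant polynomial in $p$.

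## 1 Introduction

Optional Pólya Tree (Wong and Ma, 2010) is a non-parametric Bayesian model that learns a recursive partition together with a density. Posterior rates are known for a univariate version (Castillo and Randrianarisoa, 2022) and for related multivariate priors (Liu et al., 2023), but exact inference is expensive in high dimensions. Jiang et al. (2013) therefore proposed LL-OPT, which explores $h$ levels below a region, makes one cut and starts again. They bounded its running time and assessed its accuracy by simulation. In their experiments $h=2$ was already close to exact OPT, whereas $h=1$ could fail completely.

Two things can go wrong with such a search: 1) It may stop in a region that looks uniform for $h$ levels but is not; 2) It may see a useful cut and postpone it again and again. Rate results for greedy trees usually exclude such failures by assuming that one cut removes a fixed fraction of the error in every region (Chi et al., 2022; Mazumder and Wang, 2023; Xu et al., 2026). The closest work to ours is Sha et al. (2026), who obtain adaptive rates for a density tree grown greedily by Bayes factors. They assume such a condition, a density bounded away from zero, and a decay rate for the error along nearly greedy trees.

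In this paper we ask whether a lookahead independent of the dimension can work for a whole non-parametric class without such assumptions. We prove an oracle inequality for LL-OPT with $h=2$ and a fixed default prior that holds for every log-concave density. The density may vanish, jump along a curved boundary or have strongly dependent coordinates, and the fixed-fraction condition may fail. To our knowledge this is the first statistical guarantee for LL-OPT.

Section 2 recalls the algorithm. Section 3 proves the geometric inequality (Theorem 3.5), and Section 4 the oracle inequality (Theorem 4.3). Section 5 compares LL-OPT with exact OPT. The examples in Section 6 show that one level is not enough, and that no fixed lookahead suffices for mixtures of two log-concave densities.

## 2 LL-OPT and its density estimate

Let $\Omega=[0,1]^p$ with Lebesgue measure $\mu$. We observe $n\ge2$ independent samples from a law $P$ with density $f$. A *region* of level $k$ is a box obtained from $\Omega$ by $k$ midpoint cuts. The halves of $A$ in direction $j$ are $A^j_1,A^j_2$, and $n(A)$ is the number of samples in $A$.

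We use the self-similar prior of Wong and Ma (2010, Example 4), with stopping probability $1/2$, selection probabilities $1/p$ and $\mathrm{Beta}(\frac12,\frac12)$ mass allocations. The Bayes factor of a cut is
$$\mathrm{BF}(A,j)=2^{n(A)}\frac{\Gamma(n(A^j_1)+\frac12)\,\Gamma(n(A^j_2)+\frac12)}{\pi\,\Gamma(n(A)+1)}.$$
Let $\kappa(\theta)=\theta\log(2\theta)+(1-\theta)\log(2-2\theta)$, so that $2(\theta-\frac12)^2\le\kappa(\theta)\le4(\theta-\frac12)^2$. By Stirling's formula, uniformly in the counts,
$$\log\mathrm{BF}(A,j)=n(A)\,\kappa\Big(\frac{n(A^j_1)}{n(A)}\Big)-\frac12\log(n(A)+1)+O(1).\tag{2.1}$$

After division by the uniform likelihood, the truncated recursion reads $\Psi_0=1$ and
$$\Psi_h(A)=\frac12+\frac1{2p}\sum_{j=1}^pS_j,\qquad S_j=\mathrm{BF}(A,j)\,\Psi_{h-1}(A^j_1)\,\Psi_{h-1}(A^j_2).$$
LL-OPT applies the hierarchical maximum a posteriori rule to these values. It stops at $A$ if $p^{-1}\sum_jS_j\le1$. Otherwise it cuts in a direction maximizing $S_j$ and restarts in both halves. We also use the minimum volume allowed by Jiang et al.: regions of level $D\ge1$ are not cut.

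For any partition tree $T$, the estimate $\hat f_T$ is the posterior mean given $T$. Each cut assigns the fraction $(n(A^j_1)+\frac12)/(n(A)+1)$ of the mass of $A$ to $A^j_1$, and $\hat f_T$ is constant on terminal regions. We write $\hat f$ for the LL-OPT estimate with $h=2$.

The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le(2p)^Cb$.

## 3 Detection of non-uniformity

Two levels of lookahead reveal the masses of the quarters of each coordinate and the quadrants of each pair of coordinates. For a log-concave density $f$ on $\Omega$, put
$$\varepsilon=\varepsilon(f)=\max_{B\text{ of level }2}|P(B)-\tfrac14|,\qquad \tau=\|f-1\|_1.$$
Our aim is to show $\tau\preceq\varepsilon$. The first power of $\varepsilon$ is what yields the rates in Section 5.

Several ideas here have precedents. Transport and Poincaré-type inequalities were used for Brunn–Minkowski stability by Figalli et al. (2009) and Eldan and Klartag (2014). Meckes and Meckes (2014) compare transport and total variation distances for log-concave laws. De et al. (2023) detect convex truncations of a Gaussian from two moments, using dilations and an inscribed ball.

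We use four published facts.

1. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
2. Between two smooth positive densities on a closed cube, the optimal quadratic transport map is a diffeomorphism of the interior with symmetric positive definite derivative (Brenier, 1991; Caffarelli, 1992).
3. A log-concave law on a set of diameter $\Delta$ satisfies $\operatorname{Var}\varphi\lesssim\Delta^2E|\nabla\varphi|^2$ for Lipschitz $\varphi$ (Bobkov, 1999).
4. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986).

In the next four lemmas $f$ is log-concave, smooth and positive on $\Omega$, and $\varepsilon$ is below a small absolute constant.

**Lemma 3.1.** *The marginal densities of $f$ on one or two coordinates are at most $1+C\varepsilon$. Consequently they are within $2C\varepsilon$ of $1$ in $L^1$.*

*Proof.* By fact 1 we may take $p\le2$ and bound $f$ itself.

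Suppose first that the average of $f$ on each cube of the regular grid of side $1/4$ lies in $[1-\gamma,1+\gamma]$, with $\gamma\le1/2$. Each corner cube contains a point where $f\ge1-\gamma$. The convex hull of these points contains $S=[\frac14,\frac34]^p$, so $f\ge1-\gamma$ on $S$. Write $\max f=f(x^*)=R(1-\gamma)$. The cube $\frac34[\frac38,\frac58]^p+\frac14x^*$ fills at least $1/8$ of $S$, and on it $f\ge(1-\gamma)R^{1/4}$. Averaging over $S$ gives
$$(1-\gamma)\{1+(R^{1/4}-1)/8\}\le1+\gamma,$$
so $\max f\le1+C\gamma$. This settles $p=1$.

For $p=2$, let $u(t)=\int_0^{1/2}f(t,y)\,dy$, $v(t)=\int_{1/2}^1f(t,y)\,dy$ and $m=u+v$. Both $u$ and $v$ are log-concave. Exchanging them if necessary, we may assume that they have maximizers $a\le b$, respectively. The function $\bar u(t)=u(\min(\max(t,a),b))$ is nonincreasing. Outside $[a,b]$, $u$ and $v$ move in the same direction, so
$$0\le\bar u-u\le\max m-m.$$
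The case $p=1$ now gives $\|\bar u-u\|_1\lesssim\varepsilon$. By monotonicity and the bounds on the quadrants,
$$\|\bar u-\bar u(\tfrac12)\|_1=\int_0^{1/2}\bar u-\int_{1/2}^1\bar u\lesssim\varepsilon.$$
Since $\int u=\frac12+O(\varepsilon)$, both $u$ and $v=m-u$ are within $O(\varepsilon)$ of $\frac12$ in $L^1$.

The same holds with the coordinates exchanged, so all level-3 regions have mass $\frac18+O(\varepsilon)$. Applying this conclusion to the rescaled conditional density on each half of $\Omega$, we find that all level-4 regions have mass $\frac1{16}+O(\varepsilon)$. The grid argument finishes the proof. ∎

**Lemma 3.2.** *The squared Wasserstein distance $\omega=W_2^2(P,\mu)$ satisfies $\omega\lesssim p^4\varepsilon$.*

*Proof.* For $p=1$ this follows from Lemma 3.1. Otherwise single out one coordinate, with marginal density $m$. Given that it equals $t$, let $P_t$, $f_t$ and $a(t)$ be the law, density and mean of the other coordinates. Fix $s,t$, and put
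$$r=\frac{s+t}2,\qquad\delta=\log m(r)-\tfrac12\log m(s)-\tfrac12\log m(t)\ge0.$$

Let $T$ be the optimal map from $P_s$ to $P_t$. Let $\nu$ be the law of $z=(y+Ty)/2$ for $y\sim P_s$, and set $b(z)=(Ty-y)/2$. Since $T$ is monotone, $b$ is well defined and 1-Lipschitz. Extend it to the whole space with the same constant by Kirszbraun's theorem.

On the range of $z$ the matrix $Db$ is symmetric, and the density $g$ of $\nu$ satisfies
$$g(z)=f_s(z-b)\det(I-Db)=f_t(z+b)\det(I+Db).$$
Taking the geometric mean and using the log-concavity of $f$, we obtain
$$g\le e^\delta f_r\exp(-\tfrac12\|Db\|_F^2).\tag{3.1}$$
This is trivial off the range of $z$. Integration gives $E_{P_r}\{1-\exp(-\frac12\|Db\|_F^2)\}\le\delta$. Since $\|Db\|_F^2\le p$, it follows that $E_{P_r}\|Db\|_F^2\le3p\delta$.

If $\delta\le1$, then $g\le ef_r$ by (3.1), and fact 3 gives $E_\nu|b-E_\nu b|^2\lesssim p^2\delta$. Also $2E_\nu b=a(t)-a(s)$. Hence
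$$W_2^2(P_s,P_t)=4E_\nu|b|^2\lesssim p^2\delta+|a(t)-a(s)|^2.$$
This also holds for $\delta>1$, because the left side is at most $p$.

Now draw $s,t$ independently from $m$. Since $\int m\log m\ge0$, we have $E\delta\le\log\max m\lesssim\varepsilon$. The bivariate part of Lemma 3.1 gives $E|a_k(t)-\frac12|\lesssim\varepsilon$ for each $k$. Thus $EW_2^2(P_s,P_t)\lesssim p^2\varepsilon$.

Consequently, making the chosen coordinate independent of the others moves $P$ by $O(p\sqrt\varepsilon)$ in $W_2$. Making it uniform costs a further $O(\sqrt\varepsilon)$. Repeat with the marginal on the remaining coordinates, and add the $p$ distances. ∎

**Lemma 3.3.** *We have $\tau\lesssim p^2\varepsilon^{1/3}$. If $p\tau\le1$, then for $0<\eta\le1/2$,*
$$\|f-1\|_2^2\lesssim p\tau^2+p^2\eta\tau+p^4\varepsilon/\eta^2.$$

*Proof.* Convex subsets of $\Omega$ have surface area at most $2p$. Thus the $r$-neighborhood in $\Omega$ of $K=\{f\ge1\}$ has volume at most $\mu(K)+2pr$. An optimal coupling gives
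$$\tau/2=P(K)-\mu(K)\le2pr+\omega/r^2.$$
Optimizing $r$ and using Lemma 3.2 proves the first claim.

Next let $M=\max f=f(x^*)$ and $\alpha=1/(2p)$. The cube $(1-\alpha)\Omega+\alpha x^*$ has volume at least $1/2$, so the average of $f$ on it is at most $1+\tau$. By log-concavity this average is at least $M^\alpha\int f^{1-\alpha}\ge M^\alpha(1-\tau/2)$. Therefore
$$M-1\lesssim p\tau,\qquad\int(f-1)_+^2\lesssim p\tau^2.\tag{3.2}$$

It remains to bound $\int(1-f)_+^2$. Let $o$ be the center of $\Omega$, and let $U=\Omega\setminus[\frac\eta2,1-\frac\eta2]^p$. The set $U$ is a union of $p$ sets of volume $\eta$, each defined by one coordinate. On each of them write $(1-f)_+=(1-f)+(f-1)_+$. Lemma 3.1 and (3.2) give
$$\int_U(1-f)_+\lesssim p\varepsilon+p^2\eta\tau.\tag{3.3}$$

For $2\tau<u<1$, the convex set $K_u=\{f\ge1-u\}$ contains the ball of radius $1/6$ about $o$. Otherwise, by fact 4, it would miss a half-space whose part in $\Omega$ has volume at least $\frac12-\frac{\sqrt2}6>\frac14$, forcing $\tau/2\ge u/4$.

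By convexity, $\operatorname{dist}(x,K_u)\le\eta/6$ therefore implies $(1-\eta)x+\eta o\in K_u$. Changing variables and then using the coupling, we get
$$\mu(\Omega\setminus K_u)-\mu(U\setminus K_u)\le\mu\{x\in\Omega:\operatorname{dist}(x,K_u)>\eta/6\}\le P(\Omega\setminus K_u)+36\omega/\eta^2.$$
Hence
$$\int_{\{1-f>u\}}(1-f)\le36\omega/\eta^2+\mu(U\cap\{1-f>u\}).$$
For $u\le2\tau$ the left side is at most $\tau$. Integrating over $0<u<1$ yields
$$\int(1-f)_+^2\le2\tau^2+36\omega/\eta^2+\int_U(1-f)_+.$$
Combine this with (3.2), (3.3) and Lemma 3.2. ∎

**Lemma 3.4.** *We have $\tau\lesssim p^2(\varepsilon+\|f-1\|_2^2)$.*

*Proof.* Let $g=f-1$, and let $E_j$ average over coordinate $j$. Expand the identity operator as $\prod_j\{E_j+(I-E_j)\}$, and group the terms by the first two indices at which $I-E_j$ occurs. Each $E_j$ is an $L^1$ contraction, so Lemma 3.1 gives
$$\tau\le Cp\varepsilon+\sum_{j<k}\|(I-E_j)(I-E_k)g\|_1.$$

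Fix $j<k$ and display only these two arguments of $g$. Let $s,s',t,t'$ and the remaining coordinates be independent and uniform. Define
$$\Lambda=g\Big(\frac{s+s'}2,\frac{t+t'}2\Big)-\frac{g(s,t)+g(s',t')}2,$$
and let $\Lambda'$ be the same expression with $t,t'$ exchanged. The two diagonals of a rectangle share their midpoint, so
$$g(s,t)-g(s,t')-g(s',t)+g(s',t')=2(\Lambda'-\Lambda).$$
By Jensen's inequality,
$$\|(I-E_j)(I-E_k)g\|_1\le4E|\Lambda|=4E\Lambda+8E\Lambda_-.$$
Here $1+E\Lambda$ is an average of the bivariate marginal density, so $E\Lambda\le C\varepsilon$. Log-concavity gives
$$\Lambda\ge-\tfrac12\big(\sqrt{f(s,t)}-\sqrt{f(s',t')}\big)^2\ge-g(s,t)^2-g(s',t')^2,$$
so $E\Lambda_-\le2\|g\|_2^2$. ∎

**Theorem 3.5.** *Every log-concave density $f$ on $[0,1]^p$ satisfies*
$$\|f-1\|_1\le Cp^{15}\max_{B\text{ of level }2}|P(B)-\tfrac14|.$$

*Proof.* Both sides are continuous in $L^1$. By convolving with a narrow Gaussian, restricting to $\Omega$ and normalizing, we may assume that $f$ is smooth and positive. Since $\tau\le2$, we may also assume $\varepsilon\le cp^{-15}$ for a small $c$. Then $p^3\tau\lesssim c^{1/3}$ by Lemma 3.3, and Lemmas 3.3 and 3.4 give
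$$\tau\le C\{p^3\tau^2+p^4\eta\tau+p^6\varepsilon/\eta^2\}.$$
Take $\eta$ to be a small multiple of $p^{-4}$. The first two terms are absorbed by the left side, leaving $\tau\lesssim p^{14}\varepsilon$. ∎

Both kinds of level-2 region are needed. Quadrants do not detect a product of symmetric densities, and quarters barely detect a thin diagonal band in the square. The uniform density on $[\delta,1-\delta]^p$, with $\delta\to0$, shows that the constant must grow at least linearly in $p$.

## 4 Error analysis for LL-OPT

Throughout this section $f$ is log-concave and $h=2$. For a region $A$ define
$$\sigma(A)=\sqrt{P(A)/n},\qquad\operatorname{osc}(A)=\inf_{a\in\mathbb R}\int_A|f-a|,\qquad\operatorname{osc}_j(A)=\int_A|f-E^A_jf|,$$
where $E_j^A$ averages along the $j$-th side of $A$. The sum of $\operatorname{osc}$ over disjoint subregions of $A$ is at most $\operatorname{osc}(A)$.

Put $L=(D+\log n)\log(3p)$. There are at most $e^{4L}$ regions of level at most $D+2$. By Bernstein's inequality, with probability at least $1-1/(2n)$ all of them satisfy
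$$|n(B)-nP(B)|\lesssim\sqrt{nP(B)L}+L.\tag{4.1}$$
Call $A$ *large* if $nP(A)\ge N_0=(2p)^{C_0}L$, where $C_0$ is a sufficiently large absolute constant. If $A$ is not large, then
$$\operatorname{osc}(A)\le P(A)\preceq\sqrt L\,\sigma(A).\tag{4.2}$$

The first lemma rules out both failures described in the introduction. The quantity $\operatorname{osc}_j$ plays the role that influence plays for Boolean decision trees in Blanc et al. (2020).

**Lemma 4.1.** *Assume (4.1), and let $A$ have level less than $D$.*

1. *If LL-OPT stops at $A$, then $\operatorname{osc}(A)\preceq\sqrt L\,\sigma(A)$.*
2. *If it cuts $A$ in direction $j$, then $\operatorname{osc}(A)\preceq\operatorname{osc}_j(A)+\sqrt L\,\sigma(A)$.*

*Proof.* By (4.2) we may assume that $A$ is large. Put $\zeta=\sqrt{L/(nP(A))}$. Then $n(A)$ is comparable to $nP(A)$. Up to two levels below $A$, empirical and true probabilities conditional on $A$ differ by $O(\zeta)$.

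A *plan* $(j;k_1,k_2)$ cuts $A$ in direction $j$ and then cuts $A^j_i$ in direction $k_i$, where $k_i=0$ means no cut. Its *gain* $G$ is the Kullback–Leibler divergence of the empirical conditional law from the uniform law on its cells. Its *weight* is
$$w(j;k_1,k_2)=\mathrm{BF}(A,j)\prod_{i=1}^2\begin{cases}1/2,&k_i=0,\\ \mathrm{BF}(A^j_i,k_i)/(2p),&k_i\ne0.\end{cases}$$
Thus $S_j$ is a sum of $(p+1)^2$ weights, and by (2.1) and the chain rule,
$$\log w=n(A)G+O(L).\tag{4.3}$$

Let $G^*$ be the largest gain. Every subregion two levels below $A$ is a cell of some plan. Pinsker's inequality and Theorem 3.5, applied to the rescaled conditional density on $A$, give
$$\operatorname{osc}(A)\preceq P(A)(\sqrt{G^*}+\zeta).\tag{4.4}$$
If the algorithm stops, all weights are at most $p$, so $G^*\lesssim\zeta^2$. Since $P(A)\zeta=\sqrt L\,\sigma(A)$, part 1 follows.

For part 2, put $d=\operatorname{osc}_j(A)/P(A)+\zeta$. By (4.4) it suffices to show $G^*\preceq d^2$. Let $\beta=cp^{-8}$ with $c$ small. Since $G^*\le\log4$, we may assume that $d$ is at most a small multiple of $\beta$.

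Let $\pi=(j;k_1,k_2)$ be the heaviest plan starting with $j$. Because $S_j$ is maximal, every plan $\pi'$ satisfies
$$w(\pi')\le(p+1)^2w(\pi),\qquad\text{and hence}\qquad G^*\le G(\pi)+C\zeta^2.\tag{4.5}$$
Let $\theta_l=n(A^l_1)/n(A)$, with $\theta_0=\frac12$, and let $b_l=\min(\theta_l,1-\theta_l)$. Replacing $f$ by $E_j^Af$ changes conditional probabilities by at most $d$, and makes coordinate $j$ uniform and independent of the others. Therefore $\theta_j=\frac12+O(d)$, and a cut of either $A^j_i$ in any direction $l$ has empirical fraction $\theta_l+O(d)$. It follows that
$$G(\pi)=O(d^2)+\theta_j\,\kappa(\theta_{k_1}+O(d))+(1-\theta_j)\,\kappa(\theta_{k_2}+O(d)).\tag{4.6}$$
Choose a direction $k$ minimizing $b_k$, and put $\xi=\frac12-b_k$. There are two cases.

*Case 1: $b_k\ge\beta$.* We show that a second cut in direction $k$ brings an additional gain. Let $a_1,\dots,a_4$ be the true conditional masses of the quarters in that direction, oriented so that $b=a_3+a_4\le\frac12$. They form a log-concave sequence. If $b>0$ and $r=a_4/a_3$, then $a_3\ge r^2a_1$ and $a_4\ge r^2a_2$, so $r^2\le b/(1-b)\le2b$. Hence
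$$a_3-a_4=b\,\frac{1-r^2}{(1+r)^2}\ge\frac b2\Big(\frac12-b\Big).$$
The resulting bound also holds when $b=0$. Passing to empirical masses gives
$$G(k;k,k)\ge\kappa(\theta_k)+\tfrac12(\xi\beta/2-C\zeta)_+^2.$$

On the other hand, $|\kappa'(\theta)|\lesssim(\xi+d)/\beta$ when $|\theta-\frac12|\le\xi+Cd$. So (4.6) gives
$$G(\pi)\le\kappa(\theta_k)+Cd(\xi+d)/\beta.$$
By (4.5), $\xi^2\beta^2\lesssim d(\xi+d)/\beta$, and thus $\xi\lesssim d/\beta^3$. Using (4.5) and (4.6) once more, $G^*\lesssim(\xi+d)^2\preceq d^2$.

*Case 2: $b_k<\beta$.* We show that this is impossible. The function $\kappa$ is Hölder continuous with exponent $\frac12$, so $G(k;0,0)\ge\log2-C\sqrt\beta$. By (4.5) and (4.6),
$$\log2-C\sqrt\beta\le G(\pi)\le\tfrac12\{\kappa(\theta_{k_1})+\kappa(\theta_{k_2})\}+C\sqrt\beta.$$
Since $\kappa(\theta_l)\le\log2-b_l$, we get $b_{k_1},b_{k_2}\lesssim\sqrt\beta$. In particular $k_1,k_2\notin\{0,j\}$.

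If $k_1\ne k_2$, one cell of the plan $(k_1;k_2,k_2)$ holds a fraction $1-O(\sqrt\beta)$ of the samples in $A$. Its gain is then close to $\log4$, whereas $G(\pi)\le\log2+C\sqrt\beta$. This contradicts (4.5).

If $k_1=k_2=l$, the plans $(l;j,j)$ and $(j;l,l)$ have the same cells, gain and prior factors. They differ in the logarithmic terms of (2.1), which give
$$\frac{w(l;j,j)}{w(j;l,l)}\gtrsim\left\{\frac{(n(A^j_1)+1)(n(A^j_2)+1)}{(n(A^l_1)+1)(n(A^l_2)+1)}\right\}^{1/2}\gtrsim\Big(b_l+\frac1{n(A)}\Big)^{-1/2}\gtrsim\beta^{-1/4}.$$
Here we used $1/n(A)\lesssim\zeta^2\le\beta$. For small $c$ the ratio exceeds $(p+1)^2$, again contradicting (4.5). ∎

In the last step the gains are exactly tied. It is the Bayesian complexity penalty that makes the algorithm take the useful cut first.

The fixed prior also permits cuts caused by noise, and we now bound their total cost. Sha et al. (2026) have an analogous step for their algorithm. Call a region *quiet* if it is large and $\operatorname{osc}(A)\le\sigma(A)$. A *cluster* is a maximal connected set of quiet, cut nodes in the output tree.

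**Lemma 4.2.** *With probability at least $1-1/n$, (4.1) holds and every cluster $\mathcal C$, with top node $A_0$, satisfies*
$$\sum_{A\in\mathcal C}\sigma(A)\le6L\,\sigma(A_0).$$

*Proof.* Let $A$ be quiet and put $N=nP(A)$. Each half of $A$ has conditional probability in $[\frac7{16},\frac9{16}]$. Let $B$ be $A$ or one of its $2p$ halves, and put $Z=n(B^k_1)-n(B^k_2)$. Then $|EZ|\le n\operatorname{osc}(A)\le\sqrt N$. Under (4.1), $n(B)$ is comparable to $N$.

If $A$ is cut, some such pair $(B,k)$ has $\mathrm{BF}(B,k)>1$. By (2.1), $Z^2/n(B)\ge\frac12\log n(B)-C$. For large $C_0$ this implies
$$|Z-EZ|\ge t\sqrt N,\qquad t=c_1\sqrt{\log N_0},\tag{4.7}$$
where $c_1\le1$ is absolute.

Fix $r$ disjoint large regions $A_i$, and for each fix a pair $(B,k)$ and a sign. Let $\varphi$ be the sum of the corresponding functions $\pm(\mathbf 1_{B^k_1}-\mathbf 1_{B^k_2})/\sqrt{nP(A_i)}$. Then $|\varphi|\le N_0^{-1/2}$ and $nE\varphi^2\le r$. If all $r$ deviations (4.7) occur with the chosen signs, the centered sum of $\varphi$ over the sample is at least $rt$. By Bernstein's inequality this has probability at most $e^{-rt^2/4}$.

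Take a union bound over $r\ge L$ and over all trees of successive halvings that have at most $10r$ nodes, a root of level at most $D$, and $r$ marked disjoint large nodes. A $2p$-ary tree has at most $(2ep)^v$ rooted subtrees with $v$ nodes. Including roots, marks, pairs and signs, there are thus at most $(2p)^{Cr}$ choices. For large $C_0$,
$$\sum_{r\ge L}(2p)^{Cr}N_0^{-c_1^2r/4}\le\frac1{2n}.$$
Assume that (4.1) holds and that none of these configurations occurs.

Let $r_\ell$ count the nodes of $\mathcal C$ lying $\ell$ levels below $A_0$, and let $\ell^*$ maximize $0.9^\ell r_\ell$. Down to depth $\ell^*$ the cluster has at most $10r_{\ell^*}$ nodes. The nodes at depth $\ell^*$ are disjoint and satisfy (4.7), so $r_{\ell^*}<L$. Hence $0.9^\ell r_\ell<L$ for every $\ell$. Each step down the cluster multiplies $\sigma$ by at most $3/4$, so the required sum is at most $L\sigma(A_0)\sum_{\ell\ge0}(5/6)^\ell$. ∎

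A *dyadic grid* is a product $\Pi=\Pi_1\times\dots\times\Pi_p$ of partitions of $[0,1]$ into dyadic intervals, possibly of unequal lengths. Let $|\Pi|$ be its number of cells, and let $f_\Pi$ be the function obtained by averaging $f$ on each cell.

**Theorem 4.3.** *For every log-concave density $f$ on $[0,1]^p$, LL-OPT with $h=2$ satisfies, with probability at least $1-1/n$,*
$$\|\hat f-f\|_1\le(2p)^C(D+\log n)^3\min_\Pi\Big\{\|f-f_\Pi\|_1+\sqrt{|\Pi|/n}\Big\}.$$
*The minimum is over dyadic grids whose cells have level at most $D$, and $C$ is absolute.*

*Proof.* Work on the event of Lemma 4.2. Let $\mathcal I$ be the set of large, cut nodes of the output tree, and $\mathcal D$ the set of its nodes of level $D$.

For a node $A$, let $\hat f_A$ be the estimated conditional density and put $e(A)=\int_A|P(A)\hat f_A-f|$. If $A\in\mathcal I$ has children $A_1,A_2$ and estimated fraction $\hat\theta$, then
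$$e(A)\le e(A_1)+e(A_2)+2|\hat\theta P(A)-P(A_1)|.$$
By (4.1) the last term is $O(\sqrt L\,\sigma(A))$.

Expand $e(\Omega)$ in this way until the nodes leave $\mathcal I$. At a node that is not large, use $e(A)\le2P(A)$ and (4.2). At a large terminal node, use $e(A)\le2\operatorname{osc}(A)$, together with Lemma 4.1 if its level is less than $D$. A child has no larger $\sigma$ than its parent, so
$$\|\hat f-f\|_1\preceq\sqrt L\Big\{\sigma(\Omega)+\sum_{A\in\mathcal I}\sigma(A)\Big\}+\sum_{A\in\mathcal D}\operatorname{osc}(A).\tag{4.8}$$

Fix $\Pi$ and put $R=\|f-f_\Pi\|_1+\sqrt{|\Pi|/n}$. Call a node *coarse* if it is a union of cells of $\Pi$. By Cauchy–Schwarz, the sum of $\sigma$ over any disjoint family of coarse nodes is at most $R$.

Let $\mathcal F$ consist of the coarse nodes that are cut in a direction $j$ in which their side is already an interval of $\Pi_j$. These are the nodes at which the tree first crosses the grid. They are disjoint, and every node that is not coarse lies inside one of them. On such a node $f_\Pi$ does not depend on the cut coordinate, so $\operatorname{osc}_j(A)\le2\int_A|f-f_\Pi|$. Part 2 of Lemma 4.1 gives
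$$\sum_{A\in\mathcal F}\operatorname{osc}(A)\preceq\sqrt L\,R.\tag{4.9}$$
The same bound therefore holds for the sum of $\operatorname{osc}$ over the non-coarse nodes of any one level. Coarse nodes of level $D$ are cells of $\Pi$. Hence the last sum in (4.8) is $\preceq\sqrt L\,R$.

Next consider the nodes of $\mathcal I$ that are not quiet. On each level, the coarse ones contribute at most $R$ to $\sum\sigma$. The others have $\sigma<\operatorname{osc}$ and are covered by (4.9). Their total over all levels is thus $\preceq D\sqrt L\,R$.

Finally, the top of each cluster is either $\Omega$ or a child of a non-quiet node of $\mathcal I$. Lemma 4.2 then gives $\sum_{A\in\mathcal I}\sigma(A)\preceq DL^{3/2}R$. Substituting in (4.8),
$$\|\hat f-f\|_1\preceq DL^2R\preceq(D+\log n)^3R.\qquad∎$$

Each sample lies in at most $D+1$ nodes and contributes to $O(p^2)$ counts at each. With $D=\lceil\log_2n\rceil$, the estimate is therefore computed in $O(p^2n\log n)$ operations, counting a Bayes factor as one operation.

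## 5 Comparison with exact OPT

From now on $D=\lceil\log_2n\rceil$. We first turn the oracle inequality into a rate, which adapts to the number of relevant coordinates.

**Theorem 5.1.** *Let $f$ be log-concave and depend on only $s\ge1$ coordinates, and put $V=\max_j\int\sup_{x_j}f\,dx_{-j}$. With probability at least $1-1/n$,*
$$\|\hat f-f\|_1\le(2p)^C\,V\,(\log n)^3\,n^{-1/(s+2)}.$$
*In particular, LL-OPT with $h=2$ is consistent at every log-concave density.*

*Proof.* Log-concave densities are bounded, so $1\le V<\infty$. Divide each relevant coordinate into $2^\ell$ equal intervals, with $\ell=\lfloor(\log_2n)/(s+2)\rfloor$. On a coordinate line $f$ is unimodal, so its variation is at most twice its supremum. Averaging one coordinate at a time gives $\|f-f_\Pi\|_1\le2sV2^{-\ell}$. Since $|\Pi|=2^{s\ell}$, Theorem 4.3 gives the claim. ∎

Exact OPT and LL-OPT differ only in how they choose the tree $T$. The next theorem bounds what any such choice can achieve.

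**Theorem 5.2.** *Let $f$ be positive and continuously differentiable on $\Omega$, and suppose that $s\ge1$ of its partial derivatives are nonzero at a common point. There is $c_f>0$ such that, with probability tending to one,*
$$\inf_T\|\hat f_T-f\|_1\ge c_f\,n^{-1/(s+2)}.$$

*Proof.* In this proof constants may depend on $f$ and $p$. Choose a region $A_0$ on which the $s$ derivatives are bounded away from zero. Choose $\ell$ with $2^\ell\le n^{s/(s+2)}<2^{\ell+1}$, and put $N=n2^{-\ell}$.

Suppose first that terminal regions of $T$ of level at most $\ell$ cover at least half of $A_0$. Each such region $A$ has a side of length at least $2^{-\ell/s}$ in one of the $s$ directions. If $A$ overlaps $A_0$, the corresponding side of $A\cap A_0$ has length $\gtrsim2^{-\ell/s}$. Since $\hat f_T$ is constant there, its error on $A\cap A_0$ is $\gtrsim2^{-\ell/s}\mu(A\cap A_0)$. Summation gives the claim for these trees.

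Every other tree cuts $r\ge\mu(A_0)2^{\ell-1}$ nodes of level $\ell$. For such a node let $\theta_A$ and $\hat\theta_A$ be the true and estimated fractions, and let $u_i$ be the integral of $f-\hat f_T$ over its $i$-th child. Then
$$P(A)|\theta_A-\hat\theta_A|=|(1-\hat\theta_A)u_1-\hat\theta_Au_2|\le\int_A|f-\hat f_T|.\tag{5.1}$$

With probability tending to one, all level-$\ell$ regions have counts comparable to $N$. Fix the tree down to level $\ell+1$, and condition on such counts for its $r$ nodes. Their splits are independent binomials, with success probabilities bounded away from $0$ and $1$, so their atoms are $O(N^{-1/2})$. The probability that $|\hat\theta_A-\theta_A|\le\eta/\sqrt N$ for at least half of them is thus at most
$$\{C(\eta+N^{-1/2})\}^{r/2}.$$
There are at most $(p+1)^{2^{\ell+1}}$ truncated trees, so for a small fixed $\eta$ the union bound tends to zero. Outside this event, summing (5.1) gives an error $\gtrsim r2^{-\ell}N^{-1/2}\gtrsim n^{-1/(s+2)}$. ∎

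If $f$ is positive and analytic on $\Omega$ and depends on exactly $s\ge1$ coordinates, the product of the corresponding derivatives is not identically zero. If $f$ is also log-concave, both theorems apply, and with probability tending to one,
$$\|\hat f-f\|_1\le C_f(\log n)^3\inf_T\|\hat f_T-f\|_1.\tag{5.2}$$
For these densities, no choice of tree improves on two levels of lookahead by more than a logarithmic factor. This includes the tree of exact OPT, and even a tree chosen with knowledge of $f$.

## 6 Examples

**Example 6.1.** Let $f$ be a nondegenerate normal density in $s$ coordinates, restricted to the cube and uniform in the other coordinates. Then (5.2) holds for any mean and covariance. The four-dimensional example described by Jiang et al. has $s=2$, which gives the rate $n^{-1/4}$ up to logarithms.

**Example 6.2.** Let $f(x)=\prod_j6x_j(1-x_j)$, which is log-concave. Every half of $\Omega$ has mass $1/2$, so (2.1) gives $\mathrm{BF}(\Omega,j)=O_P(n^{-1/2})$. With $h=1$ the algorithm returns the uniform density with probability tending to one. Together with Theorem 5.1, this shows that **two is the smallest lookahead for which LL-OPT is consistent at all log-concave densities**, in every dimension.

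**Example 6.3.** Fix any $h$, and let $f(x)=1+a\cos(2^{h+1}\pi x_1)$. For small $a>0$ this is an equal mixture of two log-concave densities. Indeed, it is the sum of $(2-x_1)/3$ and a small $C^2$ perturbation of $(1+x_1)/3$, whose logarithm has strictly negative second derivative in $x_1$. Every region of level at most $h$ has mass equal to its volume. All Bayes factors used at the root therefore tend to zero in probability, and LL-OPT with lookahead $h$ is inconsistent.

**Example 6.4.** Let $p=1$ and let $f$ be uniform on $[0,a]$, where $a$ is irrational and has arbitrarily long runs of ones in its binary expansion. There are regions in which an arbitrarily small fraction $\delta>0$ lies outside the support. Their conditional Kullback–Leibler divergence from uniform is of order $\delta$, while two levels of cuts gain only $O(\delta^2)$. Thus the fixed-fraction condition fails for these cuts, although Theorem 4.3 applies.

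## 7 Discussion

The lookahead needed for log-concave densities does not grow with the dimension, for two separate reasons. Non-uniformity always appears in a quarter or a quadrant, and the marginal likelihood keeps the algorithm from postponing the cuts that matter. Example 6.3 shows that a restriction on the density is necessary.

The results have several limits. The exponent $15$ and the logarithmic powers are not optimized, and the constants are too large to predict errors at practical sample sizes. The loss is $L^1$; the bounds imply Hellinger consistency, but not the same Hellinger rate. For a general log-concave density we compare with grids, and the comparison with all trees needs the hypotheses of Theorem 5.2. That theorem concerns the piecewise constant estimates $\hat f_T$, so it does not restrict the full posterior mean or smoothed estimates. Finally, we have proved Lemma 4.1 only for $h=2$. Extending it to deeper searches, and deciding whether the constant in Theorem 3.5 can be linear in $p$, are left open.
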